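\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\negl}{\mathrm{negl}}

\newtheorem{theorem}{Theorem}
\newtheorem{question}[theorem]{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A one-third security threshold for quantum mining\\ against an entangled adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With classical miners and a fast network, Bitcoin's longest-chain protocol tolerates an adversary with any share of the mining power below one half. We determine the threshold when all miners are quantum. We work in the quantum random oracle model with fixed difficulty, count time in queries, and assume that one query and the network delay are sufficiently short compared with the time between blocks. There are $n$ honest miners, who communicate classically and each search for a block of their own on top of their current chain. The adversary has $m$ machines of the same speed and may entangle them.

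For $n\ge 2m$ we give a mining strategy under which the protocol is consistent and live against every such adversary, with error exponentially small in the confirmation depth and the hash length. For $n<2m$ the adversary can outgrow the honest chain in private, whichever quantum algorithms the honest miners use for their searches. The threshold in this model is therefore exactly one third. The loss comes from the adversary's ability to keep the length of her chain in superposition, and it occurs even with no network delay.
\end{abstract}

\section{Introduction}
Suppose that Alice, Bob and Carol mine Bitcoin honestly, with one computer each, while Eve uses two computers of the same kind to build a competing chain in secret. If the computers are classical then Eve falls steadily behind, and a payment that lies deep in the honest chain is safe \cite{Nak08}. Now give everybody quantum computers. Grover's algorithm \cite{Gro96} helps both sides, and $k$ machines are faster than one by a factor of order $\sqrt k$ \cite{Zal99}, so one expects three machines still to beat two. This is false. If Eve can entangle her computers then, at high difficulty, her chain grows about $12\%$ faster than the best rate that three separate searches can achieve.

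The reason is that quantum search starts slowly. Each new block sends all the honest miners back to the start, where their chance of success grows only quadratically with time. Eve has no need to learn when she has found a block. She can begin on the next one in the part of her superposition that has already succeeded.

Competition between quantum miners was modelled as a \emph{quantum race} by Lee, Ray and Santha \cite{LRS19}, following Sattath's warning that such miners may often fork the chain \cite{Sat20}. They found an approximate equilibrium of a single race in which ties are rare, and took this as evidence that quantum mining need not destabilize Bitcoin. Classically, rare forks and an honest majority do imply security. The proofs of this treat mining as memoryless, which quantum mining is not. This leaves two questions.

\begin{question}\label{q1}
When the honest miners run one quantum race after another, is the chain they build secure against an arbitrary quantum adversary?
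\end{question}

\begin{question}\label{q2}
What share of the quantum computers can the adversary be allowed to own?
\end{question}

\subsection{The model and results}
The hash function is a random oracle, and a block is valid with a fixed probability $p$. Every machine makes one quantum query per time step, and all other computation is free. Each of the $n$ honest miners owns one machine. She searches for a block that carries her own name and extends her current chain, and she switches only to a strictly longer chain. Her search can be any quantum algorithm, with restarts and intermediate measurements. The miners may coordinate classically but share no entanglement. The adversary operates $m$ machines as one quantum computer, can withhold blocks, and can delay honest blocks by up to $\Delta$ steps.

\begin{theorem}[Informal, see Theorems \ref{thm:secure} and \ref{thm:attack}]\label{thm:intro}
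In this model, fix $n,m\ge1$ and let $(\Delta+1)\sqrt{p(n+m)}$ be sufficiently small. The following hold except with probability exponentially small in $k$, plus a term that is negligible in the hash length.
\begin{enumerate}
\item If $n\ge2m$, there is an honest strategy such that, against any adversary, any given $k$ consecutive heights include one at which all honest chains, at all times, have the same honestly mined block.
\item If $n<2m$, then against all honest strategies the adversary mines a private chain of $k+1$ blocks before the honest miners have $k$.
\end{enumerate}
The constants are uniform in $n$ and $m$ as long as $m/(n+m)$ is bounded away from $1/3$.
\end{theorem}

The proof finds the best growth rate on each side, and then shows that comparing the two rates decides security.

\paragraph{Honest miners}
In our strategy each miner runs Grover's algorithm until her success probability is about $1/(2n)$. She then holds it there by weak measurements until somebody finds a block. This is the best that the honest miners can do.

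\begin{theorem}[Informal, see Lemma \ref{lem:hold} and Theorem \ref{thm:honest}]
With no delay and as $pn\to0$, the best growth rate of $n$ honest miners is asymptotic to $2\sqrt p/\mu_n$ blocks per step, for an explicit $\mu_n$ with $\sqrt{2/(n+1)}<\mu_n<\sqrt{2/n}$.
\end{theorem}

\paragraph{The adversary}
The adversary runs a quantum walk on the length of her chain. A wave packet of this walk moves at the highest speed that any algorithm can reach.

\begin{theorem}[Informal, see Theorems \ref{thm:walk} and \ref{thm:limit}]
As $pm\to0$, the best rate at which $m$ parallel queries per step can build a long chain on a fresh hash value is asymptotic to $2\sqrt{pm}$ blocks per step.
\end{theorem}

The two rates cross strictly between $m=n/2$ and $m=(n+1)/2$. This is why the condition $n\ge2m$ is exact for every $n$.

\paragraph{All attacks}
A bound on the adversary's average rate does not by itself give security. She can split her machines between two branches, which raises her total output by a factor $\sqrt2$, and use short private chains to keep the honest miners divided. In Section \ref{sec:security} we cover any successful attack by short and long private chains. The long ones are unlikely because of the rates. The short ones fail with constant probability whenever the honest miners have a run of quick blocks.

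\subsection{Application to Bitcoin}
The security of the longest-chain protocol with classical miners was established in \cite{GKL15,PSS17}. Its exact threshold, which tends to $1/2$ as the delay vanishes, was found in \cite{DKT20,GKR20}.

The closest earlier result is due to Cojocaru, Garay, Kiayias, Song and Wallden \cite{CGK23}. They prove security for \emph{classical} honest miners against an adversary making sequential quantum queries, whose rate they bound by $\e\sqrt p$ blocks per query. See \cite{CGS23} for adversaries that also make classical queries. Work on quantum honest miners has concerned strategies and forks \cite{LRS19,Sat20,MS26} or the distortion of rewards \cite{PS23}. Sattath \cite{Sat20} explicitly leaves open whether the threshold is lowered. We know of no earlier proof of security for quantum honest miners against a constant share of equally fast machines.

Theorem \ref{thm:intro} answers Questions \ref{q1} and \ref{q2} in our model: an honest majority is not enough, and two thirds are. Its hypothesis says that one query and the network delay are short compared with the time between blocks. The attack needs coherence across all of the adversary's machines for many block intervals. As usual in such security theorems, honest miners follow the protocol, and we do not model their incentives. The assumption of fixed difficulty matters, since a quantum miner can exploit difficulty adjustment \cite{BS24}.

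Several of our tools are borrowed. Weakly measured search goes back to \cite{Miz09,AH22}. Our honest strategy is the schedule of Fang and Heunen \cite{FH26} with a different angle, and for one machine they obtain the constant $\mu_1=\pi/4+1/2$. Independent parallel searches were analyzed in \cite{GWC00}. The parallel algorithms of \cite{SJH26} use weak measurements and, like our attack, the parity of parallel queries. Our bounds on arbitrary algorithms use Zhandry's recording technique \cite{Zha19}, in the rotated form of \cite{HM21,CGK23}. That technique was applied to parallel queries and hash chains in \cite{CFHL21,BLZ21}. We combine it with an exponential weight, as in the multiplicative adversary method \cite{Spa08}. Cutting an attack into private chains rooted at honest blocks is the idea of Dembo et al.\ \cite{DKT20}.

\section{Preliminaries}
Throughout, $n,m\ge1$ and $\Delta\ge0$ are integers, and
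\begin{gather*}
\theta=\arcsin\sqrt p,\qquad \sigma=2\theta\sqrt m,\qquad \delta=(\Delta+1)\,\theta\sqrt{n+m},\\
\phi_n=\arcsin\frac1{\sqrt{2n}},\qquad \mu_n=\phi_n+\sin\phi_n\cos\phi_n=\phi_n+\frac1{2n\tan\phi_n}.
\end{gather*}

\begin{claim}\label{clm:mu}
If $n\ge2m$ then $\mu_n\sqrt m<1$. If $n<2m$ then $\mu_n\sqrt m>1$.
\end{claim}
\begin{proof}
We have $\mu_n=\int_0^{\phi_n}2\cos^2x\,dx<2\sin\phi_n=\sqrt{2/n}$. Also
$\mu_n>2\sin\phi_n\cos\phi_n=\sqrt{2n-1}/n\ge\sqrt{2/(n+1)}$, and $n<2m$ means $m\ge(n+1)/2$.
\end{proof}

\paragraph{Blocks and chains}
Let $Y=\{0,1\}^\kappa$ be the set of \emph{labels}, and fix $V\subset Y$ of size $p2^\kappa$. A \emph{block} $x=(g,z)$ consists of a \emph{header} $g$ and one of $N=2^{9\kappa}$ \emph{nonces} $z$. The header has three $\kappa$-bit fields: a height, a pointer in $Y$, and a payload that includes a miner's name. The oracle $H$ is a uniformly random function from blocks to labels, and $x$ is \emph{valid} if $H(x)\in V$. We call $H$ \emph{regular} if for every header the fraction of valid nonces is within $2^{-\kappa}$ of $p$. By Chebyshev's inequality this fails with probability at most $2^{3\kappa}2^{2\kappa}/N=2^{-4\kappa}$.

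A \emph{chain} of length $k$ on a label $y_0$ is a sequence $(x_1,y_1),\dots,(x_k,y_k)$ in which the blocks $x_i$ have consecutive heights, $x_i$ has pointer $y_{i-1}$, and $y_i\in V$. It is \emph{correct} if $H(x_i)=y_i$ for all $i$. The chains held by miners start at height $1$, on a uniformly random \emph{genesis label} in $V$ that is announced at step $0$.

\paragraph{Queries and tests}
A \emph{query} is a unitary $\sum_x\ket x\bra x\otimes U_{x,H(x)}$, where the algorithm chooses the unitaries $U_{x,y}$. This covers the standard oracle and the phase flip of Grover's algorithm. Like them, it amounts to computing and uncomputing one hash. A \emph{round} consists of $m$ simultaneous queries on different registers. A \emph{test} takes a classical pair $(x,y)$ with $y\in V$ and reports whether $H(x)=y$. As in \cite{PSS17}, tests take no time.

\begin{definition}[Execution]\label{def:exec}
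The adversary may make queries before step $0$, and tests at any time. Each step $t\ge1$ has three phases.
\begin{enumerate}
\item The honest miners simultaneously make one query each. A miner may then \emph{produce} a block and its label, which she appends to her chain.
\item The adversary learns all honest chains and makes one round of queries.
\item The adversary sends chains of her choice to miners of her choice. Then every chain held by an honest miner in step $t-\Delta$ is delivered to all. A miner tests the entries of each chain she receives, and \emph{adopts} it if it is correct and strictly longer than her own.
\end{enumerate}
An honest miner only queries and produces blocks that carry her name and extend her current chain. She only produces valid blocks with their true labels, and she uses tests only in phase 3. Between queries the honest miners may perform any local quantum operations, share randomness and exchange classical messages. They share no entanglement.
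\end{definition}

Let $Q$ be an upper bound on $1/p$, on the number of steps, and on the total number of queries and tests. A quantity is \emph{negligible}, written $\negl$, if it is at most $Q^{O(1)}2^{-\kappa/2}$. We assume $2^{\kappa/2}\ge Q$. Two distributions are \emph{close} if their total variation distance is negligible.

Let $\tau_h$ be the first step in which an honest miner holds a chain of length at least $h$, with $\tau_0=0$.

\begin{definition}[Settled height]
A height $h$ is \emph{settled} if all chains of length at least $h$ that are ever held by honest miners have the same block at height $h$, and this block is produced by an honest miner.
\end{definition}

Call an execution \emph{clean} if no two different blocks appear with the same label in chains held by honest miners. An algorithm with $q$ standard queries finds a collision of $H$ with probability $O(q^3/2^\kappa)$ \cite{Zha19}. Each of our queries and tests costs at most two standard queries, so an execution is clean except with negligible probability.

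In a clean execution a block determines all the blocks below it. Suppose that any $k$ consecutive heights include a settled one. Then any two honest chains, held at any times, agree on all but the last $k$ blocks of the shorter one, and any $k$ consecutive blocks include an honest block. Together with growth of the chain, these are the usual consistency and liveness properties \cite{GKL15,PSS17}.

We can now state the main results. By Claim \ref{clm:mu}, the first applies for some $\epsilon$ exactly when $n\ge2m$, and the second exactly when $n<2m$.

\begin{theorem}\label{thm:secure}
For every $0<\epsilon\le1$ there are $\delta_0,c>0$ with the following property. Let $\mu_n\sqrt m\le1-\epsilon$ and $\delta\le\delta_0$, and let the honest miners use the strategy of Definition \ref{def:hold}. Then for every adversary and all $h\ge0$ and $k\ge1$, except with probability $3\e^{-ck}+\negl$:
\begin{enumerate}
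\item[(a)] one of the heights $h+1,\dots,h+k$ is settled;
\item[(b)] by step $\tau_h+k/\sigma$, if the execution lasts that long, every honest miner holds a chain of length at least $h+k$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:attack}
For every $0<\epsilon\le1$ there are $\delta_0,c,C>0$ with the following property. Let $\mu_n\sqrt m\ge1+\epsilon$ and $\delta\le\delta_0$. There is an adversary who, for all honest strategies allowed by Definition \ref{def:exec} and all $k\ge1$, has a correct chain of $k+1$ blocks of her own before step $\tau_k$ and within $2k/\sigma$ steps, except with probability $C\e^{-ck}+\negl$.
\end{theorem}

By publishing this chain in step $\tau_k$, the adversary erases all $k$ honest blocks.

\paragraph{The rotated picture}
We purify $H$ by giving each block a \emph{cell} $\mathbb C^Y$ in the uniform superposition. This state equals $\cos\theta\ket{\bar v}+\sin\theta\ket v$, where $\ket v$ and $\ket{\bar v}$ are the uniform superpositions on $V$ and on $Y\setminus V$. Let
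\[
K=\ket{\bar v}\bra v-\ket v\bra{\bar v},
\]
and change basis by applying $\e^{\theta K}$ to every cell. We call the standard basis states in the new picture \emph{databases} $D$, and we call cell $x$ \emph{occupied} if $D(x)\in V$. Every cell starts in the state $\ket{\bar v}$, so initially none is occupied. If the query registers hold blocks forming the set $S$, then a query or a round acts as
\begin{equation}\label{eq:round}
\e^{\theta K_S}\,O\,\e^{-\theta K_S},\qquad K_S=\sum_{x\in S}K_x .
\end{equation}
Here $K_x$ is $K$ acting on cell $x$, and the unitary $O$ changes neither the query registers nor the database.

\section{Honest miners}
\subsection{The holding strategy}
\begin{definition}[Holding strategy]\label{def:hold}
Let $w=\lfloor\phi_n/(2\theta)\rfloor$, $\phi=(2w+1)\theta$ and $\chi=\tan(\phi-2\theta)/\tan\phi$. At the start, and whenever her chain changes, the miner begins a new \emph{run}. She fixes a header, prepares the uniform superposition of nonces, and makes $w$ Grover iterations. In each later step she prepares a probe in the state $\ket\bot$. Her query leaves the probe alone on invalid blocks, and on a valid block $x$ maps it to
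\[
-\chi\ket\bot+\sqrt{1-\chi^2}\,\ket{H(x)} .
\]
She measures the probe. If she sees $\bot$, she reflects the nonce register about the uniform superposition and continues. Otherwise she measures the nonce and produces the block.
\end{definition}

The \emph{duration} of a run is the number of steps it takes if it is not interrupted.

\begin{lemma}\label{lem:hold}
Let $\delta$ be sufficiently small and fix a regular $H$. The nonce produced by a run is uniform among the valid nonces and independent of the duration. When both are cut off at $Q$, the duration is close to $w+\lceil\xi/\nu\rceil$, where $\xi$ is exponential with mean $1$ and
\[
\nu=2\ln\frac{\cos(\phi-2\theta)}{\cos\phi}=(1+O(\delta))\,4\theta\tan\phi_n .
\]
\end{lemma}
\begin{proof}
Until the run ends, the state lies in the plane spanned by the uniform superpositions of invalid and of valid nonces. This gives the first statement.

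Suppose that the fraction of valid nonces is exactly $p$. After $w$ iterations the amplitudes are $(\cos\phi,\sin\phi)$. The outcome $\bot$ leaves the vector $(\cos\phi,-\chi\sin\phi)$, which has squared norm $\e^{-\nu}$ and angle $-(\phi-2\theta)$. Reflecting about the angle $\theta$ restores the angle $\phi$. Thus the duration exceeds $w+j$ with probability $\e^{-j\nu}$. For a regular $H$, the initial state and each reflection differ negligibly from this case. Finally, $\nu=2\int_{\phi-2\theta}^\phi\tan x\,dx$, where $|\phi-\phi_n|\le\theta$ and $\theta=O(\delta\phi_n)$.
\end{proof}

The minimum of $n$ independent copies of $w+\lceil\xi/\nu\rceil$ is distributed as $w+\lceil\xi/(n\nu)\rceil$, and
\begin{equation}\label{eq:time}
2\theta\left(w+\left\lceil\frac{\xi}{n\nu}\right\rceil\right)=(1+O(\delta))\left(\phi_n+\xi\sin\phi_n\cos\phi_n\right).
\end{equation}
So a race lasts $(1+O(\delta))\mu_n/(2\theta)$ steps on average.

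\subsection{No strategy is faster}
The proof uses a potential that measures the time remaining in a race. Let
\[
\lambda(\alpha)=-\frac{d}{d\alpha}\cos^{2n}\alpha=2n\sin\alpha\cos^{2n-1}\alpha\qquad(0\le\alpha\le\pi/2).
\]
This function increases up to $\phi_n$ and then decreases. Define $\Lambda$ and $F$ on $[0,1]$ by
\[
\Lambda(\cos^{2n}\alpha)=\lambda(\min\{\alpha,\phi_n\}),\qquad F(P)=\int_0^P\frac{dx}{\Lambda(x)} .
\]
As $\Lambda$ is nonincreasing, $F$ is convex. It is also increasing, with $F(0)=0$ and
\[
F(1)=\phi_n+\frac{\cos^{2n}\phi_n}{\lambda(\phi_n)}=\mu_n .
\]

\begin{claim}\label{clm:grad}
Let $P=\prod_{a=1}^n\cos^2\alpha_a$, with all $\alpha_a\in[0,\pi/2]$. Then $\sum_a|\partial P/\partial\alpha_a|\le\Lambda(P)$.
\end{claim}
\begin{proof}
First suppose that all $\alpha_a\le\pi/4$, and write $P=\cos^{2n}\alpha$. With $x_a=-\ln\cos^2\alpha_a$ we have $\tan\alpha_a=\sqrt{\e^{x_a}-1}$. This function of $x_a$ is concave on $[0,\ln2]$, as its second derivative has the sign of $\e^{x_a}-2$. By Jensen's inequality,
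\[
\sum_a|\partial P/\partial\alpha_a|=2P\sum_a\tan\alpha_a\le2Pn\tan\alpha=\lambda(\alpha)\le\Lambda(P).
\]
If some $\alpha_a>\pi/4$, then $P<1/2\le(1-\frac1{2n})^n=\cos^{2n}\phi_n$, so $\Lambda(P)$ is the maximum of $\Lambda$. The sum equals $\sum_a\sin2\alpha_a\prod_{b\ne a}\cos^2\alpha_b$. No term decreases when the angles above $\pi/4$ are lowered to $\pi/4$, and then the first case applies.
\end{proof}

\begin{theorem}\label{thm:honest}
Suppose that the adversary forwards every honest chain at once and sends nothing else. Let $\theta\sqrt n\le\eta\le1/3$. Then for all honest strategies allowed by Definition \ref{def:exec} and all $k\ge1$,
\[
\Pr\left[\tau_k\le(1-3\eta)\frac{k\mu_n}{2\theta}\right]\le\e^{-\eta^4k/2}.
\]
\end{theorem}
\begin{proof}
All tests pass, so we may omit them. Condition on the classical history of the honest miners, including their randomness and measurement outcomes. The state is then a product over the miners, where miner $a$ is grouped with the cells that carry her name. We may take each factor to be pure.

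Consider the race for height $h$, which all miners begin after step $\tau_{h-1}$. Let $\cos^2\alpha_a$ be the conditional probability that no cell of height $h$ with the name $a$ is occupied. Let $P_t=\prod_a\cos^2\alpha_a$ after $t$ steps of the race. These cells have not been queried before the race, so $P_0=1$.

The number $\alpha_a$ is the angle between the state of miner $a$ and a fixed subspace. In \eqref{eq:round}, the operator $O$ preserves this angle and each of the two rotations changes it by at most $\theta$. Apply Claim \ref{clm:grad} along the segment from the old vector of angles to the new one. It shows that the $n$ queries of a step change $F(P)$ by at most $2\theta$.

All other operations act only on the miners' registers, while $P$ is the expectation of a projector on the cells. They therefore preserve the mean of $P$, and by convexity do not decrease the mean of $F(P)$. Hence $F(P_t)+2\theta t$ is a submartingale.

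Let $T=\tau_h-\tau_{h-1}$. At time $T$ some miner has produced a block that is certainly valid, so in the unrotated picture its cell is supported on $V$. In the rotated picture this cell is unoccupied with probability at most $\sin^2\theta=p$. Thus $P_T\le p$, and $F(P_T)\le p\mu_n$ by convexity.

Put $t_0=\lceil\mu_n/(2\theta\eta)\rceil$ and $X_h=\min\{T,t_0\}$, with $X_h=t_0$ if the race never starts. Given the history before the race, optional stopping and Markov's inequality yield
\[
\mu_n\le2\theta\,\E X_h+p\mu_n+\mu_n\Pr[T>t_0]\le2\theta(1+\eta)\,\E X_h+p\mu_n .
\]
Since $p\le\eta$, the conditional mean of $X_h$ is at least $(1-2\eta)\mu_n/(2\theta)$. Since $\mu_n\ge1/\sqrt n$, we have $0\le X_h\le\mu_n/(\theta\eta)$. The theorem follows from $\tau_k\ge X_1+\dots+X_k$ and the Azuma--Hoeffding inequality.
\end{proof}

\section{The adversary}
\subsection{Mining in superposition}
\begin{theorem}\label{thm:walk}
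For every $0<\eta\le1$ there are $\delta_0,c,C>0$ with the following property. If $\theta\sqrt m\le\delta_0$, there is an algorithm that, for every regular $H$, label $y_0$ and $k\ge1$, finds a correct chain of length $k+1$ on $y_0$ within $(1+\eta)k/\sigma$ rounds, except with probability $C\e^{-ck}$. It only queries blocks with the adversary's name.
\end{theorem}

In this subsection $o(1)$ refers to $\theta\sqrt m\to0$. The algorithm works with a finite row of \emph{slots}. Each slot has a register for an $m$-tuple of nonces and a register for a label or $\bot$. Given the label in slot $i-1$ (or $y_0$, if $i=1$), the tuple in slot $i$ specifies $m$ blocks of the next height that point to this label. Call the tuple \emph{odd} if an odd number of these blocks are valid. Its \emph{successor} is then the label of the first valid one.

The uniform superposition of tuples can be written as
\[
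\ket U=\cos\theta'\ket{\mathrm{even}}+\sin\theta'\ket{\mathrm{odd}},\qquad\cos2\theta'=(1-2f)^m,
\]
where $f$ is the fraction of valid nonces for the header in question. As $|f-p|\le2^{-\kappa}\le p^2$, we have $2\theta'=(1+o(1))\sigma$, uniformly over headers.

A slot is \emph{blank} if it holds $\ket U\ket\bot$. It is \emph{full} if it holds the uniform superposition of odd tuples, each with its successor. Let $\ket j$ be the state in which the first $j$ slots are full and the others are blank. These states are orthonormal, and the \emph{level} $j$ can be read from the label registers without a query. Let $G_j=\ket{j+1}\bra j-\ket j\bra{j+1}$.

\begin{lemma}\label{lem:rotate}
Let $M$ be a set of levels, all smaller than the number of slots and no two consecutive, and let $0\le\gamma\le\pi/2$. With $\lfloor\gamma/\sigma\rfloor+4$ rounds one can apply $\exp(\gamma\sum_{j\in M}G_j)$ on the span of the states $\ket j$, up to an error $o(1)$ in norm.
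\end{lemma}
\begin{proof}
Compute into an ancilla the $j\in M$, if there is one, for which the level is $j$ or $j+1$. The following operations act on slot $j+1$, controlled on $j$ and on the preceding label. All values of $j$ are served by the same rounds.

Let $J$ be the unitary that exchanges $\bot$ with the successor if the tuple is odd, and does nothing otherwise. It takes two rounds, one to compute the $m$ hashes and one to uncompute them. It maps the full state to $\ket{\mathrm{odd}}\ket\bot$. It fixes $\ket{\mathrm{even}}\ket\bot$, which is within $\theta'=o(1)$ of the blank state.

One round of $m$ phase flips negates exactly the odd tuples. Followed by the reflection about $\ket U$, it rotates $\ket{\mathrm{even}}$ towards $\ket{\mathrm{odd}}$ by $2\theta'$. Apply $J$, then $\lfloor\gamma/\sigma\rfloor$ such iterations, and then $J$ again. Up to $o(1)$, this rotates the plane of the blank and full states by $\gamma$, uniformly over the values of the controls. The exact rotation keeps the level in $\{j,j+1\}$, so the ancilla can be uncomputed.
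\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:walk}]
First consider the infinite half-line of levels. Let $R=\sum_{j\ge0}\ket{j+1}\bra j$ and $X=\sum_jj\ket j\bra j$, and let $G=\sum_jG_j=R-R^\dagger$. Then
\[
[X,G]=R+R^\dagger,\qquad[R+R^\dagger,G]=2\ket0\bra0 .
\]
Let $\psi_0$ be the uniform superposition of the levels $0,\dots,b-1$, and let $\psi_t=\e^{tG}\psi_0$. The amplitudes of $\psi_t$ decay faster than exponentially in the level, so we may differentiate expectations. By the first identity, the derivative of $\langle X\rangle$ is $\langle R+R^\dagger\rangle$, which starts at $2(1-1/b)$. By the second, this derivative never decreases. So the mean level of $\psi_t$ is at least $2t(1-1/b)$.

We can prepare $\psi_0$ from $\ket0$ by $b-1$ rotations $\e^{\gamma G_j}$ with $\gamma\le\pi/2$. Split $G=G'+G''$ into the terms with even and with odd $j$. By the Lie product formula, $(\e^{tG'/r}\e^{tG''/r})^r\psi_0\to\psi_t$ as $r\to\infty$. By Fatou's lemma we can fix $r\ge t$ so that this state has mean level at least $2t(1-1/b)-1$. It uses at most $b+2r$ slots. The angles of all the rotations add up to at most $\Gamma=2t+b\pi/2$. Taking $t=b^2$ and $b$ large, the mean level is at least $(1-\eta/5)\Gamma$. Note that $b,t,r$ depend only on $\eta$.

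A \emph{batch} prepares this state by Lemma \ref{lem:rotate} and measures all slots. It then evaluates the measured blocks, with one round per slot, and keeps the longest correct chain among them. A batch takes at most $\Gamma/\sigma+O_\eta(1)$ rounds and yields between $0$ and $b+2r$ blocks. If $\delta_0$ is small enough, it yields at least $(1-\eta/4)\Gamma$ blocks on average, for every starting label and height.

We start each batch at the end of the chain found so far. For small $\delta_0$, at least $(1+\eta/2)k/\Gamma-1$ batches fit into $(1+\eta)k/\sigma$ rounds. Since $(1+\eta/2)(1-\eta/4)\ge1+\eta/8$, the Azuma--Hoeffding inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:attack}]
The adversary forwards honest chains at once and runs the algorithm of Theorem \ref{thm:walk} on the genesis label. Take $\eta=\epsilon/8$ there and in Theorem \ref{thm:honest}. Outside the failure events of these two theorems, and if $H$ is regular, she finishes by step $(1+\eta)k/\sigma$, while
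\[
\tau_k>(1-3\eta)\frac{k\mu_n}{2\theta}\ge(1-3\eta)(1+\epsilon)\frac k\sigma>(1+\eta)\frac k\sigma .\qedhere
\]
\end{proof}

\subsection{A speed limit}
We next show that no algorithm is faster. For the security proof we need this bound to hold conditionally on the past, and for all finishing times at once.

A \emph{process} is a quantum algorithm that adaptively performs operations on its own registers, rounds, tests and \emph{draws}. A draw returns $n$ independent uniform labels from $V$. A process makes $O(Q)$ queries, tests and draws in total. Its \emph{transcript} lists the operations performed and all their classical outcomes. A chain \emph{passes} if its entries are tested one after another and all the tests succeed.

\begin{theorem}\label{thm:limit}
For every process there is a distribution on its transcripts, possibly cut short, that is close to the true distribution and has the following property. Let $s,q>0$, and condition on the transcript up to a moment just before a draw. Then with probability at most $q$ there exist $k,t$ such that a chain of length $k$ on one of the drawn labels passes $t$ rounds after the draw, and
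\[
\exp(2\sigma t\sinh s-2sk)\le q .
\]
\end{theorem}

Taking $s$ small shows that $k$ blocks in $(1-\eta)k/\sigma$ rounds have probability at most $\e^{-\Omega_\eta(k)}+\negl$.

\begin{proof}
We modify the process in three ways, in the rotated picture.
\begin{enumerate}
\item A test of $(x,y)$ measures whether $D(x)=y$.
\item After a draw we measure whether the block of some occupied cell points to a drawn label. If so, the process halts.
\item In a round on the set $S$, let $B$ be the set of pointers of the blocks in $S$ and of the occupied blocks outside $S$. Let $\ket{v'}$ be $\ket v$ with the coordinates in $B$ set to zero. In \eqref{eq:round} we replace $K$ by $K'=\ket{\bar v}\bra{v'}-\ket{v'}\bra{\bar v}$.
\end{enumerate}
The modified round is unitary, because $B$ depends only on registers that the round does not change.

In the modified process only rounds change the database, so at most $O(Q)$ cells are ever occupied. On such states each modification has a negligible effect. For the first, $\|\e^{\theta K}\ket y-\ket y\|\le\theta/\sqrt{|V|}$ when $y\in V$. The second halts with probability $O(nQ/|V|)$. For the third, $\|K_S-K'_S\|\le2m\sqrt{|B|/|V|}$, with $|B|=O(Q)$. Recall that $|V|\ge2^\kappa/Q$. Purifying the transcript and adding up the errors of the $O(Q)$ modified operations shows that the two distributions are close.

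Now fix a draw of the modified process. Let $d(D)$ be the greatest length of a chain on one of the drawn labels such that $D(x_i)=y_i$ for all its entries. Let $W$ multiply $\ket D$ by $\e^{sd(D)}$. We claim that a modified round increases $\|W\psi\|$ by a factor of at most $\e^{\sigma\sinh s}$, for every vector $\psi$.

To prove the claim, split the space into sectors. A sector fixes the query registers and all cells outside $S$, and hence $B$. It also fixes which cells of $S$ hold a label in $B\cap V$, and what these labels are. The operators $K'_S$, $O$ and $W$ preserve each sector, so we may work within one.

Call the remaining cells of $S$ \emph{free}. An occupied free cell has a label outside $B$, so no occupied block points to it, and it can only be the last entry of a chain. Let $d_0$ be the value of $d$ when no free cell is occupied. Let $S_0$ be the set of free cells whose blocks would extend a chain of length $d_0$ in that database. Then $d=d_0+1$ if some cell of $S_0$ is occupied, and $d=d_0$ otherwise. Let $\Pi_1$ and $\Pi_0$ be the projectors onto these two cases, and let
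\[
A=\Pi_1K'_S\Pi_0=-\sum_{x\in S_0}\bigl(\ket{v'}\bra{\bar v}\bigr)_x\,\Pi_0 .
\]
In the range of the term for $x$, the only occupied cell of $S_0$ is $x$. The terms thus have orthogonal ranges and norm at most $1$, so $\|A\|\le\sqrt m$.

As $K'_S$ is anti-Hermitian, the Hermitian part of $WK'_SW^{-1}$ is $(A+A^\dagger)\sinh s$. Its norm is $\|A\|\sinh s$, because $A$ maps the range of $\Pi_0$ to the range of $\Pi_1$. The inequality $\|\e^Z\|\le\exp\|(Z+Z^\dagger)/2\|$ now gives
\[
\|W\e^{\pm\theta K'_S}W^{-1}\|\le\e^{\theta\sqrt m\sinh s}.
\]
Since $O$ commutes with $W$, the claim follows.

Let $\psi$ be the normalized state given the transcript so far, and let $t$ be the number of rounds since the draw. Put $\Phi=\e^{-2\sigma t\sinh s}\|W\psi\|^2$, with $\Phi=0$ once the process has halted. By the second modification, $\Phi\le1$ just after the draw. Rounds do not increase $\Phi$. All other operations are described by operators that commute with $W$, so they do not increase its mean. Thus $\Phi$ is a nonnegative supermartingale.

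When a chain of length $k$ on a drawn label passes, $\psi$ is supported on databases with $d\ge k$, so $\Phi\ge\exp(2sk-2\sigma t\sinh s)$. By Ville's maximal inequality, $\Phi$ ever reaches $1/q$ with probability at most $q$.
\end{proof}

\section{Security against all attacks}\label{sec:security}
We now prove Theorem \ref{thm:secure}, and assume its hypotheses throughout. In particular $n\ge2m\ge2$. We take $\delta_0$ small enough that $w\ge\Delta$.

\subsection{Simulating the honest miners}
The honest miners use the same oracle as the adversary. To separate the two, we replace the miners by the following \emph{simulation}.
\begin{itemize}
\item For every height $h$ and miner $a$, an independent duration $T_{h,a}$, distributed as $w+\lceil\xi/\nu\rceil$, is sampled in advance.
\item If the chain of miner $a$ attains length $h-1$ in step $t$ and then stays unchanged, she produces a block with a uniformly random nonce in step $t+T_{h,a}$.
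\item When the first honest block of height $h$ is produced we make a draw, called draw $h$. The block of miner $a$ at this height, if she produces one, gets the $a$th label of the draw. The genesis label comes from draw $0$.
\item From the moment an honest block is produced, the oracle is overwritten with its label at that block.
\end{itemize}
The simulation stops if a chain held by an honest miner ever fails a test. This never happens in a true execution.

\begin{lemma}\label{lem:sim}
The history of the chains held by honest miners in the simulation is close to that in a true execution. For fixed durations, the simulation is a process.
\end{lemma}
\begin{proof}
No header is used in two runs. By Lemma \ref{lem:hold}, up to a negligible error we may sample the durations in advance, independently of $H$. We may also sample in advance a uniform valid nonce $z_g$ for every header $g$, to be produced if a run on $g$ ends.

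Next we generate $H$ and the $z_g$ in a different way. Take a uniform function $H_0$, uniform nonces $z_g$ and uniform labels $y_g\in V$, and obtain $H$ from $H_0$ by setting $H(g,z_g)=y_g$ for all $g$. Given $H$, each $z_g$ is again uniform among the valid nonces. The function $H(g,\cdot)$ has density $f_g/p$ with respect to the uniform distribution, where $f_g$ is its fraction of valid nonces. Under the uniform distribution $\E|f_g/p-1|\le(pN)^{-1/2}$. The change is therefore at most $2^{3\kappa}(pN)^{-1/2}$ in total variation distance, which is negligible.

Finally, postpone the overwriting at $(g,z_g)$ until an honest miner produces this block. In the new experiment, the state is independent of the pairs $(z_g,y_g)$ that have not yet been used. Each query or test thus has expected squared amplitude at most $1/N$ on the postponed blocks. By the hybrid argument of \cite{BBBV97}, the change is $O(Q/\sqrt N)$. The label of each honest block is now a fresh uniform element of $V$, and we may sample it earlier as part of a draw. This is the simulation.

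A query to the overwritten oracle is a query to $H_0$ with suitably chosen $U_{x,y}$. A test is answered from the list of honest blocks if its block is on that list, and by a test of $H_0$ otherwise. So the simulation is a process with oracle $H_0$.
\end{proof}

From now on we use, for each choice of durations, the distribution that Theorem \ref{thm:limit} gives for the simulation. It is enough to prove Theorem \ref{thm:secure} under this distribution.

Let $T_h=\min_aT_{h,a}$. The rules of the simulation imply the following, for as long as it lasts.
\begin{enumerate}
\item[(T1)] At the end of step $\tau_h+\Delta$, every honest chain has length at least $h$.
\item[(T2)] $\tau_h\le\tau_{h-1}+\Delta+T_h$.
\item[(T3)] Miner $a$ produces no block of height $h$ before step $\tau_{h-1}+T_{h,a}$.
\end{enumerate}
For (T2), note that a run is interrupted only by a strictly longer chain.

We measure the time spent on a height in units of the adversary's time per block. Define
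\[
\ell_h=\sigma(T_h+2\Delta+1),\qquad\omega_h(s)=\exp(2\ell_h\sinh s-2s).
\]
Call height $h$ \emph{quick} if $\ell_h\le0.54$ and the two smallest of $T_{h,1},\dots,T_{h,n}$ differ by more than $2\Delta$. All of these depend only on the durations at height $h$, so they are independent for different heights.

\begin{lemma}\label{lem:quick}
There are $s_0>0$ and $\rho<1$, depending only on $\epsilon$, such that the following hold when $\delta_0$ is small enough in terms of $\epsilon$.
\begin{enumerate}
\item Each height is quick with probability at least $0.01$.
\item $\E\,\omega_h(s_0)\le\rho$.
\item If $h$ is quick then $\omega_h(s_0)\le\rho$ and $\omega_h(\ln3)\le0.47$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:time}, for an exponential variable $\xi$ of mean $1$,
\[
\ell_h\le\sqrt m\,\phi_n+\xi\sqrt m\sin\phi_n\cos\phi_n+O(\delta)(1+\xi).
\]
Here $\sqrt m\le1/(2\sin\phi_n)$ and $\phi_n\le\pi/6$. So the first term is at most $\pi/6<0.524$, and the second is at most $\xi/2$. Hence $\ell_h\le0.54$ whenever $\xi\le0.02$, an event of probability more than $0.019$.

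The gap between the two smallest of $n$ exponentials of mean $1$ is exponential with rate $n-1$. It is smaller than $(2\Delta+1)\nu$ with probability at most $n(2\Delta+1)\nu=O(\delta)$. Otherwise the two smallest durations differ by more than $2\Delta$. This proves the first item.

For small $\delta_0$ we have $0\le\ell_h\le1+\xi$ and $\E\ell_h\le\mu_n\sqrt m+O(\delta)\le1-\epsilon/2$. Therefore $\E\,\omega_h(s)\le1-\epsilon s+O(s^2)$ for $s\le1/8$, with an absolute implied constant. Take $s_0$ to be a small multiple of $\epsilon$, and let $\rho=1-\epsilon s_0/2$. This gives the second item.

For a quick height, $\omega_h(s_0)\le\e^{-0.9s_0}\le\rho$. As $\sinh(\ln3)=4/3$, we also have $\omega_h(\ln3)\le\e^{1.44}/9<0.47$.
\end{proof}

\subsection{Bridges}
\begin{definition}[Bridge]
An interval of heights $[i,j]$ with $0\le i<j$ is a \emph{bridge} if, at some moment, an honest miner adopts a chain of length $j$ such that:
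\begin{itemize}
\item none of its blocks at heights $i+1,\dots,j$ has so far been produced by an honest miner;
\item its block at height $i$ has been so produced, or $i=0$.
\end{itemize}
The interval $[i,j]$ has \emph{length} $j-i$, and it \emph{spans} the heights $i+1,\dots,j$.
\end{definition}

\begin{lemma}\label{lem:span}
In a clean execution, every quick height is settled or is spanned by a bridge.
\end{lemma}
\begin{proof}
Let $h$ be quick. By (T2) and (T3), every miner except the one with the smallest duration could produce a block of height $h$ only after step $\tau_h+\Delta$. By (T1) she is no longer working on that height. So at most one honest block of height $h$ is ever produced.

Suppose that $h$ is not settled. Then there is a first moment at which an honest miner holds a chain whose block at height $h$ has not so far been produced by an honest miner. No higher block of this chain has been produced by an honest miner either. Indeed, by cleanness, the producer would already have held a chain with the same block at height $h$. In particular the chain has just been adopted. Let $j$ be its length, and let $i<h$ be the height of its last block that has been honestly produced, or $0$ if there is none. Then $[i,j]$ is a bridge that spans $h$.
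\end{proof}

The next lemma lets us multiply the probabilities of disjoint bridges.

\begin{lemma}\label{lem:product}
Fix the durations. Let $[i_1,j_1],\dots,[i_r,j_r]$ be disjoint intervals. For each $u$ let $s_u>0$, and let $J_u$ be a nonempty subset of $\{i_u+1,\dots,j_u\}$. Let $E_u$ be the event that $[i_u,j]$ is a bridge for some $j\in J_u$. Then
\[
\Pr[E_1\cap\dots\cap E_r]\le\prod_{u=1}^rq_u,\qquad\text{where}\quad q_u=\max_{j\in J_u}\prod_{l=i_u+1}^j\omega_l(s_u).
\]
\end{lemma}
\begin{proof}
Suppose that $[i,j]$ is a bridge. Then a chain of length $j-i$ on a label from draw $i$ passes its tests against $H_0$. By (T1) this happens no later than step $\tau_j+\Delta$, while draw $i$ is made no earlier than step $\tau_i$. By (T2), the number $t$ of rounds in between satisfies
\[
\sigma t\le\sigma(\tau_j-\tau_i+\Delta+1)\le\sum_{l=i+1}^j\ell_l .
\]
Hence $\exp(2\sigma t\sinh s-2s(j-i))\le\prod_{l=i+1}^j\omega_l(s)$ for all $s>0$. So $E_u$ requires that draw $i_u$ is made, and by Theorem \ref{thm:limit} it has probability at most $q_u$ given the transcript before this draw.

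Number the intervals from left to right. For $u\ge2$ we have $i_u>j_{u-1}$ and $T_{i_u}>w\ge\Delta$. By (T3), draw $i_u$ is made after step $\tau_{j_{u-1}}+\Delta$. By (T1), no chain of length at most $j_{u-1}$ is adopted from then on. The transcript before draw $i_u$ therefore determines $E_1,\dots,E_{u-1}$, and the lemma follows by induction.
\end{proof}

\subsection{Finding a settled height}
\begin{proof}[Proof of Theorem \ref{thm:secure}]
We start with (b). If $\ell_{h+1}+\dots+\ell_{h+k}>k$, then the product of the $\omega_l(s_0)$ over these heights exceeds $1$. By Lemma \ref{lem:quick} and Markov's inequality, this has probability at most $\rho^k$. Otherwise (T2) gives $\tau_{h+k}+\Delta\le\tau_h+k/\sigma$, and (b) follows from (T1).

For (a), choose an integer $L$, depending only on $\rho$, such that
\begin{equation}\label{eq:L}
\sum_{b>L}b\,(2^{1/L}\rho)^b\le\frac1{20}.
\end{equation}
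Among the heights $h+1,\dots,h+k$ take $r=\lfloor k/(2L+1)\rfloor$ disjoint \emph{segments}, each of $2L+1$ consecutive heights. Call a segment \emph{quick} if all its heights are quick. This happens with a probability $\beta\ge0.01^{2L+1}$. By Lemma \ref{lem:span}, it is enough to bound the probability that the middle height of every quick segment is spanned by a bridge.

Suppose that this happens. Call a bridge \emph{long} if it has length greater than $L$ and spans the middle of a quick segment. Repeatedly select a longest long bridge that is disjoint from those already selected, until none is left. Let $\mathcal F$ be the resulting family, which may be empty. For each member of $\mathcal F$, \emph{mark} one quick segment whose middle it spans. Different members mark different segments.

Enlarge each $[i,j]\in\mathcal F$ of length $b$ to $[i-b,j+b]$. Every long bridge meets a member of $\mathcal F$ that is at least as long, so it lies in an enlarged interval. Let $\mathcal U$ be the set of segments that meet no enlarged interval. The middle of a quick segment in $\mathcal U$ is then spanned by a bridge of length at most $L$, and this bridge lies inside the segment.

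We take a union bound over all families $\mathcal F$ of disjoint intervals of length greater than $L$, each with a marked segment whose middle it spans. Such a family determines $\mathcal U$. Let $E_{\mathcal F}$ be the event that
\begin{itemize}
\item every member of $\mathcal F$ is a bridge, and every marked segment is quick;
\item every quick segment in $\mathcal U$ contains a bridge that spans its middle.
\end{itemize}

First fix the durations. For each quick segment in $\mathcal U$, with middle $h'$, choose the left end $i\in[h'-L,h'-1]$ of its bridge. We apply Lemma \ref{lem:product} to two kinds of intervals, which are all disjoint. For such a segment we take $[i,h'+L]$, with right ends in $[h',h'+L]$ and $s=\ln3$. By Lemma \ref{lem:quick} this contributes a factor of at most $0.47^{h'-i}$, and the sum over $i$ is at most $0.47/0.53<0.9$. For a member $[i,j]$ of $\mathcal F$ we take the single right end $j$ and $s=s_0$. Thus, given the durations, $E_{\mathcal F}$ has probability at most
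\[
\mathbf 1[\text{all marked segments are quick}]\;\prod_{[i,j]\in\mathcal F}\,\prod_{l=i+1}^j\omega_l(s_0)\;\prod_{I\in\mathcal U}\left(1-\frac{\mathbf 1[I\text{ is quick}]}{10}\right).
\]

Now average over the durations, using independence between heights. The segments in $\mathcal U$ are disjoint from the members of $\mathcal F$ and from the marked segments, and each contributes $1-\beta/10$. Each marked segment is quick with probability $\beta$. Given that they all are, the factors $\omega_l(s_0)$ remain independent, and each has mean at most $\rho$ by Lemma \ref{lem:quick}. Therefore
\[
\Pr[E_{\mathcal F}]\le(1-\beta/10)^{|\mathcal U|}\prod_{[i,j]\in\mathcal F}\beta\rho^{j-i}.
\]
The enlargement of an interval of length $b>L$ meets at most $\frac{3b+1}{2L+1}+2\le4b/L$ segments. Since $(1-\beta/10)^{-4}\le2$, we obtain
\[
\Pr[E_{\mathcal F}]\le(1-\beta/10)^r\prod_{[i,j]\in\mathcal F}\beta\,(2^{1/L}\rho)^{j-i}.
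\]
Each segment is marked by at most one interval, and at most $b$ intervals of length $b$ span its middle. Summing over the families and using \eqref{eq:L} gives
\[
\sum_{\mathcal F}\Pr[E_{\mathcal F}]\le(1-\beta/10)^r(1+\beta/20)^r\le\e^{-\beta r/20}.
\]
This is at most $2\e^{-ck}$ for some $c>0$ that depends only on $\epsilon$. We may also assume $\rho\le\e^{-c}$. Adding the failure probability in (b) and the negligible errors proves the theorem.
\end{proof}

\section{Conclusion}
Several questions remain open.
\begin{itemize}
\item Is the threshold $1/2$ if the adversary's machines can only communicate classically? Theorem \ref{thm:honest} suggests so, but it does not cover machines that search the same blocks or work on top of blocks they have not measured. We also do not know how much these freedoms would help the honest miners.
\item Can another proof of work restore the threshold $1/2$ against an entangled adversary? Asking for many independent solutions per block is a natural candidate, since it should make an early start on the next block less valuable.
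\item How many confirmations are needed in practice? The constant $c$ in Theorem \ref{thm:secure} is very small, because the proof waits for a long run of quick blocks. Finding the true exponent would require understanding the best attack that mines on several branches at once.
\end{itemize}

\end{document}
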